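# Optimal Transport from $\widetilde O(1/\sqrt{\varepsilon})$ Kernel Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn iteration, its accelerated variants and truncated Newton methods access an optimal transport (OT) problem through one primitive: the product of a Gibbs kernel with a vector. The best known worst-case count of such products for additive error $\varepsilon$ is $\widetilde O(1/\varepsilon)$. We show that $\widetilde O(1/\sqrt\varepsilon)$ products suffice. For arbitrary marginals and costs in $[0,1]$, a randomized algorithm returns feasible dual potentials whose value is within $\varepsilon$ of the optimal cost. The count is polylogarithmic in the dimension $n$, involves no spectral gap, and requires only $O(\log(n/\varepsilon))$ bits of relative precision per returned value. We also show that deterministic methods that ignore row and column labels, including the solvers named above, need $\Omega(1/\varepsilon)$ products. Our upper bound concerns query complexity. The algorithm solves explicit convex programs between products, and it returns the cost and potentials but not a transport plan.

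## 1 Introduction

Large OT problems are often solved without forming the cost matrix. Since Cuturi (2013), the standard interface has been a log-sum-exp reduction along rows or columns, that is, a product with the kernel $e^{-\gamma C}$. This operation has specialized GPU implementations (Ye et al., 2026), and solvers are compared by how often they need it.

In theory, the count has stood at $\widetilde O(1/\varepsilon)$ since Jambulapati et al. (2019). Experiments suggest that fewer products may be enough. Kemertas, Farahmand and Jepson (2025) combine temperature annealing with a truncated Newton method and observe rates between $\varepsilon^{-1/6}$ and $\varepsilon^{-1/2}$. Their analysis is local and depends on the spectral gap of a Markov chain, and they leave an explicit global rate open. This raises a basic question: do $o(1/\varepsilon)$ kernel products even determine the transport cost to within $\varepsilon$ in the worst case?

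We show that they do, at the rate $\varepsilon^{-1/2}$. Our contributions are **(i)** an inner solver that works at many temperatures at once and has error $\widetilde O(W/T)$ after $T$ steps, where $W$ measures how far the potentials must move across nearly tight entries, **(ii)** a random-walk construction that uses this solver to make $W=\widetilde O(1/T)$, **(iii)** the resulting bound of $\widetilde O(1/\sqrt\varepsilon)$ products, and **(iv)** a short proof that label-oblivious deterministic solvers cannot improve on $1/\varepsilon$.

## 2 Background and Related Work

**Notation and Definitions.** The marginals $\mathbf r,\mathbf c$ are probability vectors of length $n\ge2$, and $C\in[0,1]^{n\times n}$. Rows and columns together form a vertex set $V$ of size $N=2n$. An *entry* is a pair $e=(i,j)$ consisting of a row and a column. For any pair of vertices, $\nabla_e y=y_i-y_j$.

The *mass* of a nonnegative matrix $X$ is the sum of its entries. The *load* of a vertex is its row or column sum. The Laplacian $L_X$ is defined by $y^\top L_Xy=\sum_eX_e(\nabla_ey)^2$. We let $\nu_v$ be the marginal of $v$ plus $1/N$, so $\nu(V)=3$. Exponentials and powers of $n\times n$ matrices are entrywise, and $\circ$ is the entrywise product. The notation $\widetilde O$ hides powers of $\log(n/\varepsilon)$.

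### 2.1 Optimal Transport and Kernel Queries

For potentials $y\in\mathbb R^V$, define the slacks and the dual objective by
$$s_{ij}(y)=C_{ij}-y_i+y_j,\qquad D(y)=\sum_i r_iy_i-\sum_jc_jy_j .$$
We call $y$ *feasible* if $s(y)\ge0$. The optimal transport cost $\mathrm{OPT}$ is the maximum of $D$ over feasible $y$. Applying $c$-transforms and a shift shows that some maximizer $y^*$ lies in $[0,1]^V$.

A *query* specifies $\gamma\ge0$ and $\mathbf v\in(\mathbb R\cup\{-\infty\})^n$. It returns
$$\Big(\log\sum_j e^{v_j-\gamma C_{ij}}\Big)_{i=1}^n,$$
or the same vector for $C^\top$. Each coordinate may carry an arbitrary additive error of at most $\zeta$. The marginals are known, $C$ is accessible only through queries, and other computation is not charged.

**Theorem 2.1 (Main result).** *There is an absolute constant $k$ with the following property. For $0<\varepsilon\le1/2$ and $\zeta\le(\varepsilon/n)^k$, a randomized algorithm makes at most $\varepsilon^{-1/2}\log^k(n/\varepsilon)$ queries and, with probability at least $1-1/n$, returns a feasible $y$ with $D(y)\ge\mathrm{OPT}-\varepsilon$.*

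**Related Work.** Sinkhorn iteration needs at most $\widetilde O(\varepsilon^{-2})$ queries (Dvurechensky et al., 2018). The method of Jambulapati et al. (2019) takes $\widetilde O(1/\varepsilon)$ iterations. Its iterates are scaled Gibbs kernels (Assadi et al., 2022), so it fits the model above. Recent matrix-free solvers include those of Burns and Liang (2025), Chen and Xu (2026), and Chin and Schiffer (2026). We know of no published worst-case query bound with a smaller power of $1/\varepsilon$ and polylogarithmic dependence on $n$. Almost-linear-time flow algorithms (Chen et al., 2022) work on individual entries and give no such bound.

For general linear systems, Krylov methods use an optimal number of products (Dereziński et al., 2026). For zero-sum matrix games, Karmarkar et al. (2025) went below $1/\varepsilon$ products. Their players range over simplices, whereas OT potentials range over a box. Our exponent was suggested by the trade-off between step count and residual error in interior point methods for sparse unit-capacity flows (Liu and Sidford, 2020; Axiotis et al., 2020).

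### 2.2 Borrowed Techniques

Lemma 3.1 adapts the matrix dictionary recovery of Jambulapati et al. (2023). We use it to control exponential weights, as in box-constrained Newton methods (Cohen et al., 2017). The inner solver combines optimistic multiplicative weights (Rakhlin and Sridharan, 2013), projections onto accumulated cuts as in level methods (Lemaréchal et al., 1995), and Rademacher–Menshov chaining. The outer loop uses the entropy potential of the cut-matching game (Khandekar et al., 2007) and the weight doubling of Clarkson (1995).

## 3 Mixing Temperatures and Random Walks

The algorithm repeatedly improves a feasible *anchor* $y_0$ in runs of $T\approx\varepsilon^{-1/2}$ steps. Entries whose slack at the anchor is well above $1/T$ can be protected at temperature about $1/T$. The remaining entries need lower temperatures, and these are affordable only if the potentials move little across them.

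Section 3.1 describes what queries reveal. Section 3.2 defines a structure that measures movement across nearly tight entries. Section 3.3 improves the anchor given this structure, and Section 3.4 rebuilds the structure for the new anchor. Proofs are in the appendix.

We use the parameters
$$\begin{gathered}
\Lambda=\lceil\log_2(NT)\rceil,\quad A=32\Lambda,\quad q=2\Lambda+1,\quad J=20\Lambda,\quad B=(A+2)qJ,\\
\Xi=8\sqrt\Lambda\,B,\quad \Gamma=512\,\Xi qJ,\quad R=\lceil120\,\Gamma\Xi^2\Lambda\rceil,\\
\rho=\frac{A+1}{T},\quad \alpha=\frac{128\,\Xi}{T},\quad W=5qR\alpha,\quad \beta=(NT)^{-3},\quad \iota=(NT)^{-4}.
\end{gathered}$$
The quantities in the first two lines are $\Lambda^{O(1)}$, while $\rho,\alpha,W$ are $\Lambda^{O(1)}/T$.

Let $T$ be the least power of two with $T\ge\Lambda^{k_0}/\sqrt\varepsilon$, for a large absolute constant $k_0$. Then $T=\widetilde O(\varepsilon^{-1/2})$, $\rho,\alpha\le1/8$ and $\Lambda^3W\le1$. Moreover, $\Lambda^4W/T$ is as small a constant multiple of $\varepsilon$ as we wish. "With high probability" means with failure probability $(NT)^{-k_1}$, for as large a constant $k_1$ as we wish.

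### 3.1 Quadratic Models from Kernel Products

A *Gibbs matrix* has the form $\exp(\mathbf u\mathbf 1^\top+\mathbf 1\mathbf v^\top-\gamma C)$ with known $\mathbf u,\mathbf v,\gamma$, possibly normalized to mass one. Coordinates equal to $-\infty$ are allowed, so rows and columns can be deleted.

**Lemma 3.1 (Models).** *Let $X$ be a Gibbs matrix of mass $O(1)$. With high probability, $\Lambda^{O(1)}$ queries yield:*

1. *an affine function $f_X$ with $|f_X(y)-\langle X,s(y)\rangle|\le\iota$ on $[-1,2]^V$;*
2. *a closed convex set $\mathcal S(X)\subseteq[-1,2]^V$ that contains every feasible point of this box, and whose points satisfy $\langle X,s(y)^2\rangle\le8\langle X,s(y)\rangle+\iota$;*
3. *an explicit matrix $X'\ge0$ with $L_X-\iota I\preceq L_{X'}\preceq2L_X+\iota I$.*

*For a convex combination of $t$ such matrices, the same holds with $t$ times as many queries.*

The set $\mathcal S(X)$ keeps all feasible potentials, yet moving within it can barely increase the mass of $X$. Indeed, $e^{-x}\le1-x+x^2$ for $|x|\le1$. So if $X$ has mass one and $y\in\mathcal S(X)$, then
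$$\langle X,e^{-s(y)/16}\rangle\le1-\tfrac1{32}\langle X,s(y)\rangle+\tfrac{\iota}{256}\le1+\iota. \tag{1}$$
The last step uses $\langle X,s(y)\rangle\ge-\iota/8$, which follows from part 2.

### 3.2 Frames of Random Walks

A *layer* is a finite sequence of stochastic matrices on $V$. It defines a random walk from each vertex $v$, whose endpoint has a law $\pi_v$. A *frame* is a collection of layers.

Given nonnegative lengths $\ell$ on unordered pairs of distinct vertices, put
$$a_v(\ell)=10\sum_{\text{layers}}\mathbb E[\ell\text{-length of the walk from }v].$$
Steps that stay in place have length zero. The *weights* $w\ge0$ of the frame are defined by $\langle w,\ell\rangle=\sum_v\nu_va_v(\ell)$.

An entry is *tight* if $s_e(y_0)\le\rho$. The frame *fits* $y_0$ if $\|w\|_1\le qR$ and, for each tight entry $(i,j)$, some layer has $\mathrm{TV}(\pi_i,\pi_j)\le1/2$.

**Lemma 3.2 (Short paths).** *Suppose the frame fits $y_0$ and $(i,j)$ is tight. For any two length functions $\ell,\ell'$, some path from $i$ to $j$ has $\ell$-length at most $a_i(\ell)+a_j(\ell)$ and $\ell'$-length at most $a_i(\ell')+a_j(\ell')$.*

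We measure distance from the anchor by
$$\Omega(y)=\sum_ew_e|\nabla_e(y-y_0)|,\qquad \Psi(y)=\sum_ew_e\,\psi\big(\nabla_e(y-y_0)\big),$$
where $\psi(0)=\psi'(0)=0$ and $\psi''(d)=1/(|d|+1/T)$. On $[0,1]^V$ we have $\Psi\le\ln(1+2T)\,\Omega$.

### 3.3 Improving the Anchor

For $z\ge0$, let $y\oplus z$ be obtained by lowering each row potential $y_i$ by $z_i$ and raising each column potential $y_j$ by $z_j$. Thus $s_{ij}(y\oplus z)=s_{ij}(y)+z_i+z_j$.

The inner solver receives a target value $\theta'$, a positive measure $\mu$ on $V$ and a test vector $\xi\in\mathbb R^V$. A pair $(y,z)$ is *admissible* if
$$y,z\in[0,1]^V,\qquad D(y)\ge\theta',\qquad \Omega(y)\le2W,\qquad \langle\mu,z\rangle\le\frac1{qJT}.$$
The solver tries to improve the anchor while opening slack on entries where $\nabla_e\xi$ is large. It chooses admissible pairs $(y_t,z_t)$ and forms
$$S^t=\sum_{\tau=1}^ts(y_\tau),\qquad S'^t=\sum_{\tau=1}^ts(y_\tau\oplus z_\tau),\qquad \widehat S^t=T\,s(y_0)+S^t .$$
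These sums define three kinds of Gibbs matrices.

- The *guard* $G^t$ is $\exp(-S^t/16)$ divided by its mass $Z_t$.
- The *probe* $P^t$ is $\exp(\nabla\xi-S'^t/16)$ divided by its mass $Z'_t$.
- There is a *cold matrix* for each scale $m\in\{1,\frac12,\dots,\frac1T\}$. Put
$$\ell^t_e=\tfrac1T+\max_{0\le\tau\le t}|\nabla_e(y_\tau-y_0)|,\qquad a^t=a(\ell^t).$$
A vertex is *active* at scale $m$ and time $t$ if $a_v^t\le m/2$. We set
$$X^{m,t}_{ij}=\beta\exp\big(-\widehat S^t_{ij}/m-\phi^m_i-\phi^m_j\big)$$
if both endpoints are active, and $X^{m,t}_{ij}=0$ otherwise. The offsets $\phi^m$ start at zero.

> **Algorithm 1: Improve$(y_0,\text{frame},\theta',\mu,\xi)$**
>
> For $t=1,\dots,T$:
> 1. For each $m$, make one capped Sinkhorn sweep on $X^{m,t-1}$. First for rows and then for columns, add $\max\{0,\ln(\text{computed load}_v/(2\nu_v))\}$ to $\phi_v^m$.
> 2. Let $\widetilde X^m=X^{m,t-1}\circ\exp(-s(y_{t-1})/m)$. Add the *cuts* $f_{\widetilde X^m}(y)\ge-\iota$ for every $m$, $\;y\in\mathcal S(G^{t-1})$, and $y\oplus z\in\mathcal S(P^{t-1})$.
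> 3. If the computed value of $Z'_{t-1}$ exceeds $13n^2$, add the *demand* $f_{P^{t-1}}(y\oplus z)\ge\alpha$.
> 4. If no admissible pair satisfies all cuts so far, abort. Otherwise, if none satisfies all cuts and demands, return a mixture $\bar P$ of probes (Appendix A.3, Step 2).
> 5. Let $(y_t,z_t)$ minimize $\Psi(y)$ among admissible pairs satisfying all cuts and demands.
>
> Round $\bar y=\frac12y_0+\frac1{2T}\sum_{t=1}^Ty_t$ to a feasible $\hat y$ (Appendix A.3, Step 5). Return $\hat y$ and $U=\{v:\sum_tz_{t,v}>1\}$.

**Theorem 3.3 (Outcomes of Algorithm 1).** *Let $y_0\in[0,1]^V$ be feasible, let the frame fit $y_0$, and let $|\nabla_e\xi|\le2\Xi$ for all $e$. Algorithm 1 makes $\widetilde O(T)$ queries. With high probability, one of the following holds.*

**(a)** *It returns a feasible $\hat y\in[0,1]^V$ and a set $U$ with*
$$D(\hat y)\ge\tfrac12\big(D(y_0)+\theta'\big)-\tfrac\varepsilon8,\qquad\Omega(\hat y)\le2W,\qquad\mu(U)\le\tfrac1{qJ}.$$
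*Every entry with $\nabla_e\xi\ge B$ and no endpoint in $U$ has $s_e(\hat y)\ge B/T$.*

**(b)** *It returns a convex combination $\bar P$ of at most $T$ probes. At least half of its mass lies on entries with $\nabla_e\xi>1$, and*
$$\langle\bar P,s(y\oplus z)\rangle\le2\alpha\quad\text{for every admissible }(y,z)\text{ with }y\text{ feasible}.\tag{2}$$

**(c)** *It aborts, and no admissible pair has feasible $y$.*

### 3.4 Rebuilding the Frame

Outcome (b) identifies entries that stay nearly tight, on average, for all good potentials. A random walk can therefore cross them at little cost in $\Omega$. We choose $\xi$ to separate vertices whose walks have not yet mixed. Outcome (b) then makes the walks mix further, while outcome (a) opens slack between the separated vertices.

Write $\mathrm{hel}(i,j)=\|\sqrt{\pi_i}-\sqrt{\pi_j}\|_2$. A *test family* for a layer consists of vectors $\xi^1,\dots,\xi^J$ with two properties:

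- $|\xi^k_i-\xi^k_j|\le\Xi\,\mathrm{hel}(i,j)$ for all $k,i,j$.
- Every ordered pair with $\mathrm{TV}(\pi_i,\pi_j)>1/2$ has $\xi^k_i-\xi^k_j\ge B$ for some $k$.

Such a family always exists and requires no queries (Appendix A.4).

> **Algorithm 2: Refine$(y_0,\text{frame},\theta,g)$**
>
> Set $\mu=\nu$. Build $q$ new layers, each starting from the empty sequence, as follows.
> 1. Choose a test family for the current layer. Run Improve$(y_0,\text{frame},\theta-g/4,\mu,\xi^k)$ for each $k$, always with the old anchor and old frame. Abort if a call aborts.
> 2. If some call returns $\bar P$, delete a set of vertices that includes all with load above $\Gamma\mu_v$ and none with load at most $\Gamma\mu_v/2$. Call the remaining matrix $X$, and obtain $X'$ from Lemma 3.1. Prepend the step
> $$K=I-\mathrm{diag}(\mu)^{-1}L_{X'}/(6\Gamma)$$
> to the layer. Abort if the layer now has more than $R$ steps. Otherwise go to 1.
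> 3. If all calls return potentials, the layer is finished. Keep these $J$ potentials, and double $\mu$ on the union of their sets $U$.
>
> Return the average $y_+$ of the $qJ$ kept potentials, and the frame formed by the new layers.

**Theorem 3.4 (Progress of Algorithm 2).** *Let $y_0\in[0,1]^V$ be feasible with $D(y_0)\ge\theta-g$, where $g\ge\varepsilon$, and let the frame fit $y_0$. Algorithm 2 makes $\widetilde O(T)$ queries, and with high probability:*

1. *If it does not abort, then $y_+\in[0,1]^V$ is feasible, $D(y_+)\ge\theta-3g/4$, and the new frame fits $y_+$.*
2. *If $\theta\le\mathrm{OPT}$ and $\Omega(y^*)\le W$, then it does not abort, and $\Omega_+(y^*)\le W$. Here $\Omega_+$ is defined by the new anchor and frame.*

The bound $W$ is the same before and after the call, so it does not deteriorate as the gap shrinks. Theorem 2.1 follows by iterating Algorithm 2 and searching over $\theta$ (Appendix A.5).

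## 4 A Barrier for Label-Oblivious Solvers

The *history* of a row or column consists of its marginal and the answers returned for it so far. Call a deterministic algorithm *label-oblivious* if two conditions hold:

- Its choice of temperature and side, its stopping rule and its cost estimate depend only on the multisets of row and column histories.
- Each coordinate of a query vector depends only on these multisets and on that coordinate's own history.

This class contains every method built from kernel products, coordinatewise operations and inner products, started from constant vectors and the marginals. In exact arithmetic, it includes Sinkhorn iteration, the method of Jambulapati et al. (2019), and the truncated Newton method of Kemertas et al. (2025).

**Proposition 4.1.** *For every $L\ge3$, there are two instances with $n=2L$ whose optimal costs differ by $1/(2L)$, and on which every label-oblivious algorithm making at most $L-2$ exact queries returns the same estimate. Such algorithms therefore need $\Omega(1/\varepsilon)$ queries.*

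The proof is the standard color-refinement argument on paths. Our algorithm escapes this bound through the random vectors used in Lemma 3.1.

## 5 Conclusion

The OT cost and near-optimal potentials can be found from $\widetilde O(1/\sqrt\varepsilon)$ kernel products, while label-oblivious solvers need $\Omega(1/\varepsilon)$. The exponent $1/2$ seen in experiments with annealed Newton methods is thus achievable on every instance, but only by breaking the symmetry among rows and columns.

We make no claim about running time. The convex programs between queries have polynomial size and are assumed to be solved exactly, and the logarithmic factors are large. Natural next steps are to make the work between products nearly linear in $n$ and to recover a transport plan within the same query budget.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 3.1

**Products.** Splitting a vector into positive and negative parts gives products with $X$ and $X^\top$. First and second forward differences in $\gamma$, with step $\zeta^{1/3}$, give products with $X\circ C$ and $X\circ C^2$. The errors are at most $N^{O(1)}\zeta^{1/3}$ times the norm of the vector.

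Put $\iota_0=\iota/(18N)$. The loads of $X$ and the number $\langle X,C\rangle$ give $f_X$, with error at most $\iota_0$. This proves part 1. Also, $O(1)$ queries give an approximate product with the matrix of the quadratic form
$$Q(y,t)=\sum_eX_e(tC_e-\nabla_ey)^2\qquad\text{on }\mathbb R^{N+1}.$$
Let $\mathcal C$ be the cone of sums, over entries $e$, of positive semidefinite forms in the two variables $(\nabla_ey,t)$. Then $Q\in\mathcal C$.

**A refinement step.** Suppose we know $M\succeq Q$ with $M\succeq(NT)^{-O(1)}I$. We show how to find $Q'\in\mathcal C$ with
$$-M/12\preceq Q'-Q\preceq M/12.\tag{3}$$
Let $F=M^{-1/2}QM^{-1/2}$. Let $\mathcal F$ consist of the matrices in $M^{-1/2}\mathcal CM^{-1/2}$ that are at most $I$, so $F\in\mathcal F$.

We choose $F_1,\dots,F_p\in\mathcal F$ in turn. Put $\eta=0.02$ and $E_l=\sum_{l'<l}(F_{l'}-F)$. Let $Y_l^\pm$ be the matrix exponentials of $\pm\eta E_l$, divided by the sum of their traces. The matrix multiplicative weights bound (Arora and Kale, 2007), applied to the block diagonal matrices $\mathrm{diag}(F_l-F,F-F_l)$ of norm at most one, states that
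$$\|E_{p+1}\|\le\sum_{l=1}^p\langle Y_l^+-Y_l^-,F_l-F\rangle+\eta p+\frac{\ln(2N+2)}\eta.\tag{4}$$

Estimate each $Y=Y_l^\pm$ by the average $\widetilde Y$ of $Y^{1/2}xx^\top Y^{1/2}$ over $O(\Lambda)$ fresh Gaussian vectors $x$. With high probability, this preserves the form $Y$ within a factor $1\pm0.01$ on each of the $n^2$ two-dimensional subspaces generating $M^{-1/2}\mathcal CM^{-1/2}$. Since $\mathrm{tr}\,Y_l^++\mathrm{tr}\,Y_l^-=1$, it then preserves $\langle Y_l^+-Y_l^-,F'\rangle$ within $0.01$ for all $F'\in\mathcal F$.

Choose $F_l$ to minimize $\langle\widetilde Y_l^+-\widetilde Y_l^-,F'\rangle$ over $\mathcal F$. The common normalization is not needed for this choice. With $p=O(\Lambda)$, the exponentials can be applied by Taylor polynomials of degree $O(\Lambda)$, with truncation error as small a power of $1/(NT)$ as we wish. Product errors are amplified by at most $(NT)^{O(1)}$, so they are negligible when the constant $k$ in Theorem 2.1 is large.

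Each summand in (4) is therefore at most $0.03$. For a suitable $p=O(\Lambda)$, the average of the $F_l$ is within $1/12$ of $F$. This gives (3).

**Removing the regularization.** We maintain a known $M$ with
$$Q+\lambda I\preceq M\preceq2(Q+\lambda I).$$
Initially $\lambda$ is a constant exceeding $\|Q\|$, and $M=2\lambda I$. After $\lambda$ is halved, we have $M\preceq4(Q+\lambda I)$. By (3), the matrix $\frac32(Q'+\lambda I)$ then restores the invariant.

After $O(\Lambda)$ halvings, $\widehat Q=\frac32Q'\in\mathcal C$ satisfies
$$Q-\iota_0I\preceq\widehat Q\preceq2Q+\iota_0I.$$
Setting $t=0$ gives a Laplacian $L_{X'}$ and proves part 3.

For part 2, define
$$\mathcal S(X)=\{y\in[-1,2]^V:\widehat Q(y,1)\le8f_X(y)+9N\iota_0\}.$$
In this box, $\|(y,1)\|^2\le5N$. A feasible point has $0\le s(y)\le4$, so $2Q(y,1)\le8\langle X,s(y)\rangle$, and the point belongs to $\mathcal S(X)$. Conversely, every point of $\mathcal S(X)$ satisfies $Q(y,1)\le8\langle X,s(y)\rangle+18N\iota_0$. ∎

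### A.2 Proof of Lemma 3.2

In a suitable layer, couple the walks from $i$ and $j$ so that their endpoints agree with probability at least $1/2$. For each walk and each length function, the length exceeds ten times its mean with probability at most $1/10$. With positive probability, the endpoints agree and none of these four events occurs. Join the two walks at their common endpoint. ∎

### A.3 Proof of Theorem 3.3

Condition on the success of all uses of Lemma 3.1. Step 4 verifies its mass hypothesis for $\widetilde X^m$, using only earlier iterations. Each iteration uses the lemma $O(\Lambda)$ times, which gives the query count.

Every pair $(y,z)$ in the box with $y$ feasible satisfies every cut. This proves the assertion in (c).

**Step 1: the guard.** By (1), $Z_t\le(1+\iota)^tn^2\le2n^2$. Hence
$$S^t_e\ge-16\ln(2n^2)\ge-A\qquad\text{for all }e,t.\tag{5}$$

**Step 2: the probe.** Since $S'^t\ge S^t$, entries with $\nabla_e\xi\le1$ contribute at most $3Z_t\le6n^2$ to $Z'_t$. A demand is added only when $Z'_{t-1}>12n^2$. Its probe therefore has at least half of its mass on entries with $\nabla_e\xi>1$.

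Suppose the cuts can be satisfied by an admissible pair, but the cuts and demands together cannot. The admissible pairs satisfying the cuts form a nonempty compact convex set. By the minimax theorem, some convex combination of the demand functions is below $\alpha$ throughout this set. Let $\bar P$ be the same combination of the probes. Since $\iota\le\alpha$, we obtain (2), and hence (b).

From now on, assume all $T$ iterations are completed. By (1), every iteration multiplies $Z'$ by at most $1+\iota$. An iteration with a demand multiplies it by at most $1-\alpha/32+\iota$. If every iteration has a demand, then $Z'_T\le2n^2e^{2\Xi-4\Xi}$. Otherwise $Z'\le14n^2$ at some time. In both cases $Z'_T\le28n^2$, and so
$$S'^T_e\ge16\nabla_e\xi-A.$$
Admissibility gives $\mu(U)\le1/(qJ)$. If $e$ avoids $U$ and $\nabla_e\xi\ge B$, then
$$s_e(\bar y)\ge\frac{S^T_e}{2T}\ge\frac{16B-A-2}{2T}\ge\frac BT.\tag{6}$$

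**Step 3: a maximal inequality.** Write $\Psi_t=\Psi(y_t)$ and $d^t_e=\nabla_e(y_t-y_0)$. Admissibility gives $\Psi_T=O(\Lambda W)$.

The sets over which $\Psi$ is minimized are convex and nested, and the gradient of $\Psi$ vanishes at $y_0$. For $0\le t<t'$, first-order optimality and the formula for $\psi''$ therefore give
$$\sum_ew_e\frac{(d_e^{t'}-d_e^t)^2}{\max(|d_e^t|,|d_e^{t'}|)+1/T}\le2(\Psi_{t'}-\Psi_t).\tag{7}$$

Define lengths $\ell'^t_e=(d_e^t-d_e^{t-1})^2/\ell_e^t$, and put $b^t=a(\ell'^t)$. Summing (7) over consecutive times yields
$$\sum_{t=1}^T\langle\nu,b^t\rangle\le2\Psi_T=O(\Lambda W).\tag{8}$$

Next let $\sigma_e(t)=(|d_e^t|+1/T)^{1/2}$. By (7),
$$\sum_ew_e\big(\sigma_e(t')-\sigma_e(t)\big)^2\le2(\Psi_{t'}-\Psi_t).$$
Each interval $[0,t]$ is a union of at most $\Lambda$ dyadic intervals. So $\max_t(\sigma_e(t)-\sigma_e(0))^2$ is at most $\Lambda$ times the sum of the squared increments of $\sigma_e$ over all dyadic intervals. After weighting by $w$, the intervals of each of the at most $\Lambda$ lengths contribute at most $2\Psi_T$. Since $\ell_e^T=\max_t\sigma_e(t)^2$,
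$$\langle\nu,a^T\rangle=\langle w,\ell^T\rangle\le\frac{2\|w\|_1}{T}+4\Lambda^2\Psi_T=O(\Lambda^3W).\tag{9}$$

**Step 4: the cold matrices.** Fix $m$, and let
$$\Phi=\mathrm{mass}(X^{m,t})+\langle\nu,\phi^m\rangle .$$
Initially $\Phi\le n^2\beta$.

A capped sweep leaves every load at most $3\nu_v$. If it raises $\phi_v^m$ by $\delta>0$, the load immediately afterwards is at least $\nu_v$. The mass then falls by at least $\nu_v(e^\delta-1)\ge\nu_v\delta$. Thus sweeps never increase $\Phi$.

Consider iteration $t$ and an entry $e=(i,j)$ whose endpoints are active at time $t-1$. Let $x$ be its weight after the sweep, and put
$$p=s_e(y_{t-1})/m,\qquad p'=s_e(y_t)/m,\qquad \tilde x=xe^{-p}.$$
We bound its new weight by $x-\tilde xp'+\mathrm{err}$, in three cases. Active sets only shrink, so no other entry has positive weight at time $t$.

*The entry is not tight.* By (5) and $T\rho=A+1$, we have $\widehat S_e\ge1$ at all times. Slacks lie in $[-1,2]$, so both $\tilde x$ and the new weight are at most $\beta$. We may take $\mathrm{err}=3\beta T$. These errors sum to at most $1/T$ over all entries and iterations.

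In the other two cases the entry is tight. Lemma 3.2 gives $|d_e^{t-1}|\le m$. As $y_0$ is feasible, $p\ge-1$ and $\tilde x\le3x$. Hence the tight part of $\widetilde X^m$ has loads at most $9\nu_v$, and $\widetilde X^m$ has mass $O(1)$.

*The entry is tight and both endpoints remain active.* Then $|p'-p|\le2$. We use $e^{-\delta}\le1-\delta+2\delta^2$ for $|\delta|\le2$, together with $e^{-p}(1+p)\le1$, to get
$$xe^{-p'}\le x-\tilde xp'+2\tilde x(p'-p)^2.$$
Apply Cauchy–Schwarz along the path that Lemma 3.2 provides for $\ell^t$ and $\ell'^t$:
$$m^2(p'-p)^2\le(a_i^t+a_j^t)(b_i^t+b_j^t)\le m(b_i^t+b_j^t).$$
These errors total at most $18\langle\nu,b^t\rangle/m$ in iteration $t$.

*The entry is tight and an endpoint becomes inactive.* The new weight is zero. Since $\tilde xp\le x$, we may take $\mathrm{err}=\tilde x|p'-p|$. By Lemma 3.2 this is at most $4\tilde xa_v^t/m$, where $v$ is the endpoint with the larger value of $a^t$. This endpoint becomes inactive, which happens to it only once at this scale. These errors total at most $36\langle\nu,a^T\rangle/m$ over all iterations.

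Finally, the cut for $\widetilde X^m$ gives $-\sum_e\tilde xp'\le2\iota/m$ in each iteration. Combining the three cases with (8), (9) and $W\ge1/T$, at the end we have
$$m\Phi=O(\Lambda^3W).\tag{10}$$

**Step 5: rounding.** By (10), every final weight is $O(T)$. If both endpoints of $(i,j)$ are active at scale $m$ at the end, it follows that
$$\widehat S^T_{ij}\ge-m\big(\phi_i^m+\phi_j^m+O(\Lambda)\big).\tag{11}$$
For a large absolute constant $k_2\ge64$, define
$$h_v=\min\Big\{A,\ \sum_mm\phi_v^m+k_2\Lambda\big(a_v^T+1/T\big)\Big\}.$$

We claim that $\widehat S^T_{ij}\ge-h_i-h_j$ for every entry. If $h_i$ or $h_j$ equals $A$, this follows from (5). Otherwise $a_i^T,a_j^T\le1/2$, so both endpoints are active at scale $1$. The least scale at which both are active is at most $4\max(a_i^T,a_j^T)+1/T$, and (11) at that scale proves the claim.

Since $s(\bar y)=\widehat S^T/(2T)$, the point $\bar y\oplus(h/2T)$ is feasible. Let $\hat y$ be its coordinatewise truncation to $[0,1]$. Truncation is monotone and $1$-Lipschitz, so it preserves feasibility because $C\ge0$.

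As $\bar y\in[0,1]^V$, we have $s(\hat y)\ge s(\bar y)$ and $|\hat y_v-\bar y_v|\le h_v/(2T)$. Thus (6) holds for $\hat y$. By (9) and (10),
$$D(\bar y)-D(\hat y)\le\frac{\langle\nu,h\rangle}{2T}=O(\Lambda^4W/T)\le\frac\varepsilon8.$$
Also $D(\bar y)\ge\frac12(D(y_0)+\theta')$. By convexity $\Omega(\bar y)\le W$, so
$$\Omega(\hat y)\le W+\|w\|_1A/T\le2W.$$
This proves (a). ∎

### A.4 Proof of Theorem 3.4

**Test families exist.** Take $\xi_v^k=2B\langle x^k,\sqrt{\pi_v}\rangle$, with independent standard Gaussian vectors $x^k$. For a fixed pair and index $k$, the first property fails with probability at most $2e^{-8\Lambda}$. Since $\mathrm{TV}\le\mathrm{hel}$, the second fails for a fixed ordered pair with probability at most $0.85^J$. The sum of all these probabilities is below one. As $\mathrm{hel}\le\sqrt2$, test vectors satisfy the hypothesis of Theorem 3.3.

There are at most $q(R+1)J$ calls to Algorithm 1 and at most $q(R+1)$ uses of Lemma 3.1 on mixtures. Each costs $\widetilde O(T)$ queries. Condition on their success.

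**Part 1.** Each kept potential is feasible, lies in the box, and has value at least
$$\tfrac12(\theta-g)+\tfrac12(\theta-g/4)-\varepsilon/8\ge\theta-3g/4.$$
The same holds for their average $y_+$. Convexity also gives $\Omega(y_+)\le2W$.

Finishing a layer adds at most $1/q$ to $\mu(V)$, so $\mu(V)\le4$ throughout. Since $\nu_v\ge1/N$, each vertex is doubled at most $\log_2(4N)\le\Lambda$ times. For any entry $(i,j)$, therefore, one of the $q=2\Lambda+1$ layers doubles neither endpoint.

Suppose $\mathrm{TV}(\pi_i,\pi_j)>1/2$ in that layer. By the second property of test families and outcome (a), some kept potential gives this entry slack at least $B/T$. The other kept potentials are feasible, so
$$s_{ij}(y_+)\ge\frac B{qJT}>\rho.$$
Thus every entry that is tight at $y_+$ has a layer with $\mathrm{TV}(\pi_i,\pi_j)\le1/2$.

It remains to bound the new weights $w_+$. The diagonal of the inequality in Lemma 3.1(3) shows that $X'$ has mass at most $3$ and loads at most $2\Gamma\mu_v+\iota\le3\Gamma\mu_v$. Hence $K$ is stochastic, is reversible with respect to $\mu$, and has diagonal at least $1/2$.

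Within a layer, $\mu$ is fixed, dominates $\nu$, and is stationary for every step. Under $\mu$, one step crosses the pair $e$ with total weight $X'_e/(3\Gamma)$. Consequently
$$w_+\le\sum_{\text{steps}}\frac{10}{3\Gamma}X'\le\frac13\sum_{\text{steps}}X'.\tag{12}$$
There are at most $qR$ steps, so $\|w_+\|_1\le qR$. The new frame fits $y_+$.

**Part 2: no abort occurs.** The pair $(y^*,0)$ is admissible, so Algorithm 1 never aborts. We show that every step added to a layer increases its entropy.

Let $O$ be the set deleted from $\bar P$, and suppose it is nonempty. Apply (2) to $y^*$ and
$$z=\min\Big\{1,\frac1{qJT\mu(O)}\Big\}\mathbf 1_O.$$
If the second term attained the minimum, the total load of $O$ would be at most $2\alpha qJT\mu(O)=\Gamma\mu(O)/2$. This contradicts the choice of $O$. Hence $z=\mathbf 1_O$, and the deleted mass is at most $2\alpha\le1/4$.

So $X$ has mass at least $1/4$ on entries with $\nabla_e\xi>1$. Shift $\xi$ so that $\|\xi\|_\infty\le2\Xi\le T$. Lemma 3.1 then gives
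$$\Xi^2\sum_{ij}X'_{ij}\,\mathrm{hel}(i,j)^2\ge\xi^\top L_{X'}\xi\ge\tfrac14-\iota NT^2\ge\tfrac15.\tag{13}$$

Prepending $K$ changes the endpoint laws to $\pi'_v=\sum_uK_{vu}\pi_u$. Let $H$ denote Shannon entropy. By stationarity, the increase of $\sum_v\mu_vH(\pi_v)$ equals
$$\sum_{v,u}\mu_vK_{vu}\,\mathrm{KL}(\pi_u\,|\,\pi'_v)\ge\sum_{v,u}\mu_vK_{vu}\big\|\sqrt{\pi_u}-\sqrt{\pi'_v}\big\|_2^2\ge\frac12\sum_{v,u}\mu_vK_{vu}\,\mathrm{hel}(u,v)^2.$$
The last step uses $K_{vv}\ge\sum_{u\ne v}K_{vu}$ and the triangle inequality. By (13), the increase is at least $1/(30\Gamma\Xi^2)$. The sum starts at zero and never exceeds $4\ln N\le4\Lambda$. Thus a layer receives at most $R$ steps.

**Part 2: the bound on $\Omega_+$.** Let $y^\circ=\frac23y^*+\frac13y_+$. This point is feasible and lies in the box. It satisfies $D(y^\circ)\ge\theta-g/4$ and $\Omega(y^\circ)\le2W$. So $(y^\circ,0)$ is admissible in every call to Algorithm 1.

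Put $d=y^*-y_+$. For every entry,
$$|\nabla_ed|=|s_e(y^*)-s_e(y_+)|\le s_e(y^*)+s_e(y_+)\le3s_e(y^\circ).$$
By (2), the matrix $X$ of each step satisfies $\sum_eX_e|\nabla_ed|\le6\alpha$.

Apply Lemma 3.1(3) to the indicators of the level sets of $d$, and integrate over the levels in $[-1,1]$. This gives
$$\sum_eX'_e|\nabla_ed|\le2\sum_eX_e|\nabla_ed|+2N\iota\le13\alpha.$$
By (12), $\Omega_+(y^*)\le\frac{13}3qR\alpha\le W$. ∎

### A.5 Proof of Theorem 2.1

Fix $\theta\in[0,1]$. Start with the anchor equal to $0$ on rows and $1$ on columns, the empty frame, and $g=2$. All slacks are at least $1>\rho$, so the frame fits. Moreover, $D(y_0)=-1\ge\theta-g$ and $\Omega\equiv0$.

Apply Algorithm 2 repeatedly, replacing $g$ by $3g/4$ each time, until $g\le\varepsilon$. By Theorem 3.4, this either aborts or gives a feasible point of value at least $\theta-\varepsilon$. It aborts only if $\theta>\mathrm{OPT}$.

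Now bisect on $\theta\in[0,1]$, raising the lower endpoint after a success and lowering the upper endpoint after an abort. The point $y=0$ serves for the initial lower endpoint. The upper endpoint is always at least $\mathrm{OPT}$. Once the interval has length at most $\varepsilon$, we hold a feasible point of value at least $\mathrm{OPT}-2\varepsilon$.

There are $O(\log^2(2/\varepsilon))$ calls to Algorithm 2, and hence $\widetilde O(T)=\widetilde O(\varepsilon^{-1/2})$ queries. A union bound over the uses of Lemma 3.1 gives failure probability at most $1/n$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

### A.6 Proof of Proposition 4.1

Use uniform marginals, with cost $0$ on the edges of a bipartite graph and cost $1$ elsewhere.

- The first graph consists of two paths with $2L$ vertices each. It has a perfect matching, so its optimal cost is $0$.
- The second consists of a path with $2L+1$ vertices whose ends are rows, and a path with $2L-1$ vertices whose ends are columns. Its maximum matching has size $2L-1$, so its optimal cost is $1/(2L)$.

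Let $d(v)$ be the distance from $v$ to the nearest end of its path. For each $d\le L-2$, both graphs have exactly two rows and two columns at distance $d$.

We claim that after $t\le L-2$ queries, the history of $v$ is the same function of its side and of $\min\{t,d(v)\}$ in both instances. This holds for $t=0$.

Suppose it holds for some $t\le L-3$. Then the multisets of histories agree, so the next query uses the same side, the same temperature and the same function of the histories. If $x$ is the exponential of its query vector, the answer at $v$ is the logarithm of
$$e^{-\gamma}\sum_ux_u+(1-e^{-\gamma})\sum_{u\sim v}x_u .$$
The first sum agrees in the two instances. If $d(v)\le t$, the neighbors of $v$ are at distance $d(v)+1$ and, when $d(v)>0$, at distance $d(v)-1$. If $d(v)>t$, then $v$ has two neighbors, both at distance at least $t$. The answer thus depends only on $\min\{t+1,d(v)\}$, which proves the claim.

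The final multisets of histories agree, and so do the cost estimates. Taking $L=\lceil1/(4\varepsilon)\rceil-1$ makes the optimal costs differ by more than $2\varepsilon$, which gives the stated lower bound. ∎
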